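# A Telescoping Proof of the Regret Bound for DL²M

Claude

*Autonomous unpublished manuscript*

## Abstract

DL²M is a Thompson sampling algorithm for dueling bandits on the unit sphere of $\mathbb R^K$. It assumes logistic preference feedback and a linear value function whose parameter has norm at most one. Ding and Zhou [2018] stated an explicit high-probability bound on its regret, of order $\tilde O(K^{3/2}\sqrt T)$ for a fixed regularization parameter $\lambda$, and deferred the proof. We give a short, self-contained proof for their algorithm and exploration scale. It covers every $\lambda>0$ and lowers their constants 391 and 128 to 58 and 80. Existing analyses of Thompson sampling by optimism pass through the expected confidence width of the sampled arm. We avoid this step by using the fact that DL²M duels each arm against its predecessor. The true improvements between consecutive arms telescope, the sampled improvements are never negative, and in an optimistic round the sampled improvement is at least the whole regret of the previous arm.

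## 1 Introduction

When the quality of a learned hypothesis can be judged only by comparison, the weights of a learning objective can be tuned as the arms of a dueling bandit. Ding and Zhou [2018] designed DL²M for this task. Trying an arm requires training a hypothesis, so the algorithm draws just one new arm per round and compares it with the previous one. Their Theorem 1 bounds its total regret. The proof is left to a longer version of the paper, which we have not located.

A proof has to deal with two difficulties. One is to show that the online Newton estimate stays close to the unknown parameter. The other is that Thompson sampling is optimistic in only a constant fraction of the rounds, while regret is paid in all of them. The works on which DL²M is built treat the first by Bernstein's inequality with peeling [Zhang *et al.*, 2016], and the second by a convexity argument that averages over optimistic samples [Abeille and Lazaric, 2017].

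In this work, we show that comparing consecutive arms almost removes the second difficulty. Let $\rho_t$ be the regret of round $t$. Whenever the estimate is within its confidence radius,

$$\rho_t\le(1-O_t)\,\rho_{t-1}+b_t ,$$

where $O_t\in\{0,1\}$ is a coin of fixed bias and $b_t$ is a confidence width of the duel actually played. The recursion holds on each sample path and takes three lines to prove. Summing it accounts for all rounds at once. The first difficulty is handled by one projection inequality and Hoeffding's lemma, and the same lemma controls the coins. The full argument is in Section 4. It relies on no result from the bandit or online learning literature.

## 2 Related Work

Optimism with constant probability underlies the analysis of linear Thompson sampling by Agrawal and Goyal [2013], who divide the arms into saturated and unsaturated ones. Abeille and Lazaric [2017] replaced this division by an argument in four steps:

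1. Confine all samples to an enlarged ellipsoid.
2. Bound from below the probability that a sample is both optimistic and in that ellipsoid.
3. Linearize the support function of the arm set at an independent sample conditioned on this event, which bounds the regret by a conditionally expected width.
4. Convert the expected widths into realized widths by martingale concentration.

Janz *et al.* [2024] give a general form of this argument, and Gopalan [2026, Section 3] gives a concise account of it. It is the simplest earlier route we know to a bound of the present kind. We keep its half-space criterion for optimism, and we also use a martingale bound, applied to the coins. The enlarged ellipsoid, the conditioned sample, the support function and the expected widths are not needed. The closest precedent for our recursion is the informal sketch in [Abeille and Lazaric, 2017, Section 4], which charges each non-optimistic round to an earlier optimistic one.

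Other recent analyses use more tools or change the algorithm. Abeille *et al.* [2025] exploit smoothness and strong convexity of the arm set. Perneczky *et al.* [2026] use the Gaussian Poincaré inequality after a warm-up phase. Kitamura *et al.* [2026] obtain a UCB-like proof by taking absolute values of the perturbations, and Gopalan [2026] attains the minimax rate by freezing the sampling mean in stages. These works concern numerical rewards.

Dueling against the previous arm goes back at least to [Ailon *et al.*, 2014]. In preference based reinforcement learning, Wu and Sun [2024] point out that such a comparator is independent of the fresh perturbation, so that optimism is preserved. We use this fact too. Schlaginhaufen *et al.* [2025] also carry the Abeille–Lazaric approach over to preference feedback. We are not aware of an earlier use of the recursion above.

Our estimation lemma follows the plan of Zhang *et al.* [2016], who track the squared error of the online Newton step [Hazan *et al.*, 2007]. Their theorem cannot be quoted directly for DL²M. It assumes features of norm at most one, whereas a difference of two arms may have norm two, and the curvature of the logistic loss can then fall below the constant $\beta$ used by the algorithm. Our proof allows for this, and omits their Kullback–Leibler and peeling steps. Avoiding peeling is not new in itself: see [Jun *et al.*, 2017; Lee *et al.*, 2024; Zhang *et al.*, 2025] for other estimators.

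## 3 Dueling Bandit Learning and Its Regret Guarantee

In this section, we recall the model and the algorithm of Ding and Zhou [2018], and state the guarantee. The arm space $\mathcal W$ is the unit sphere of $\mathbb R^K$. An arm $\mathbf w$ has value $\mathbf w^\top\theta_*$ for an unknown $\theta_*$ with $\|\theta_*\|_2\le1$, and $\mathbf w_*$ is an arm of largest value. In round $t$ the learner submits $(\mathbf w_t,\mathbf w_{t-1})$. Write $\mathbf x_t=\mathbf w_t-\mathbf w_{t-1}$ and $\mu(z)=1/(1+e^{-z})$. Given everything drawn so far, the oracle returns $r_t=1$ with probability $\mu(\mathbf x_t^\top\theta_*)$, and $r_t=-1$ otherwise. The regret is

$$\Delta_T=\sum_{t=1}^T\rho_t,\qquad \rho_t=(\mathbf w_*-\mathbf w_t)^\top\theta_*\in[0,2].$$

Let $\|\mathbf x\|_Z^2=\mathbf x^\top Z\mathbf x$, $\beta=\frac1{2(e+1)}$ and $f_t(\theta)=\log(1+\exp(-r_t\mathbf x_t^\top\theta))$. The estimate is updated by

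$$Z_{t+1}=Z_t+\frac\beta2\mathbf x_t\mathbf x_t^\top,\qquad
\theta_{t+1}=\arg\min_{\|\theta\|_2\le1}\ \frac12\|\theta-\theta_t\|_{Z_{t+1}}^2+(\theta-\theta_t)^\top\nabla f_t(\theta_t).\tag{1}$$

---

**Algorithm 1** DL²M [Ding and Zhou, 2018]

**Input:** $\theta_1=0$, $Z_1=\lambda I$, $\mathbf w_0\in\mathcal W$, horizon $T$. **For** $t=1,\dots,T$:

1. Draw $\eta_t\sim\mathcal N(0,I)$ independently of the past, and set $\tilde\theta_t=\theta_t+\kappa_tZ_t^{-1/2}\eta_t$.
2. Choose $\mathbf w_t\in\arg\max_{\mathbf w\in\mathcal W}\mathbf w^\top\tilde\theta_t$, breaking ties by a fixed measurable rule.
3. Submit $(\mathbf w_t,\mathbf w_{t-1})$, observe $r_t$, and apply Equation 1.

---

Put $D_t=\log(\det Z_t/\det Z_1)$. The exploration scale is $\kappa_t=\sqrt{\gamma_t(\delta/4T)}$, where

$$\gamma_{t+1}(\delta)=\lambda+16+\Big(\frac8\beta+\frac{32}3\Big)\log\frac{2\lceil2\log t\rceil t^2}{\delta}+\frac2\beta D_{t+1}.\tag{2}$$

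This formula defines $\kappa_t$ only for $t\ge3$, so we allow $\kappa_1$ and $\kappa_2$ to take any values.

**Theorem 1.** *Let $\lambda>0$, $\delta\in(0,1)$, $T\ge3$ and $\ell=\log(4/\delta)$. In the model above, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\Delta_T\le16\,\kappa_T\sqrt{(5KT+8\ell)\,D_{T+1}/\beta}+80\,\ell,\tag{3}$$

*and consequently*

$$\Delta_T\le\sqrt{\gamma_T\Big(\frac\delta{4T}\Big)KT\log\frac{8KT}\delta}\left(58\sqrt{\frac1\beta\log\frac{\det Z_{T+1}}{\det Z_1}}+80\sqrt{\frac1\lambda\log\frac4\delta}\right).\tag{4}$$

The trace of $Z_{T+1}$ is at most $\lambda K+2\beta T$, so the AM–GM inequality gives $D_{T+1}\le K\log(1+\frac{2\beta T}{\lambda K})$. For fixed $\lambda$, the regret is therefore $\tilde O(K^{3/2}\sqrt T)$.

**Remark 1** Theorem 1 of Ding and Zhou [2018] is Equation 4 with 391 and 128 in place of 58 and 80. Their display has $Z_{t+1}$, which we read at $t=T$. No case of their statement is lost. It is vacuous for $\delta\ge1$. For $T\le2$ its right-hand side is undefined, and any convention with $\gamma_T\ge\lambda$ makes that side larger than the trivial bound $\Delta_T\le4$.

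**Remark 2** The proof never uses the shape of the sphere. It applies unchanged when $\mathcal W$ is any nonempty compact subset of the unit ball, and when the minimization in Equation 1 is over any closed convex subset of the unit ball containing $0$ and $\theta_*$. This includes the nonnegative part of the sphere and the hemisphere used for objective adaptation, provided that the value is linear on that arm space and step 2 maximizes over it exactly.

## 4 Telescoping Based Regret Analysis

All we need from Equation 2 is that

$$\lambda+16+4\log\frac{4T}\delta+\frac2\beta D_t\ \le\ \kappa_t^2\ \le\ \kappa_T^2\qquad(3\le t\le T).\tag{5}$$

### 4.1 Two Standard Inequalities

Hoeffding's lemma [Hoeffding, 1963] states that $\mathbb E\,e^{a(Y-p)}\le e^{a^2/8}$ for every real $a$ and every $Y\in[0,1]$ with mean $p$. Let $Y_t\in\{0,1\}$ be adapted to a filtration, with conditional means $p_t$, and let $a_t$ be predictable. Then, for fixed $n$ and $z$,

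$$\sum_{t\le n}\Big(a_t(Y_t-p_t)-\frac{a_t^2}8\Big)\le z\quad\text{with probability at least }1-e^{-z}.\tag{6}$$

Indeed, successive conditioning shows that the exponential of the sum has mean at most one, and Markov's inequality applies.

The second inequality is the usual determinant estimate [Hazan *et al.*, 2007; Abbasi-Yadkori *et al.*, 2011]. Put $s=\|\mathbf x_t\|_{Z_t^{-1}}^2$ and $c=\beta/2\le1$. The rank-one update gives $\det Z_{t+1}=(1+cs)\det Z_t$ and $\|\mathbf x_t\|_{Z_{t+1}^{-1}}^2=s/(1+cs)$. Since $cs/(1+cs)\le\log(1+cs)$,

$$\frac12\min\big(1,\|\mathbf x_t\|_{Z_t^{-1}}^2\big)\le\|\mathbf x_t\|_{Z_{t+1}^{-1}}^2\le\frac2\beta(D_{t+1}-D_t).\tag{7}$$

### 4.2 The Estimation Error

**Lemma 1.** *With probability at least $1-\delta/4$, we have $\|\theta_t-\theta_*\|_{Z_t}\le\kappa_t$ for all $3\le t\le T$.*

*Proof.* Write $V_t=\|\theta_t-\theta_*\|_{Z_t}^2$ and $d_t=\mathbf x_t^\top(\theta_t-\theta_*)$. The bit $y_t=(1+r_t)/2$ has mean $p_t=\mu(\mathbf x_t^\top\theta_*)$ given $\eta_t$ and the earlier rounds, and these determine $d_t$. The gradient is $\nabla f_t(\theta_t)=(\mu(\mathbf x_t^\top\theta_t)-y_t)\,\mathbf x_t$, with a scalar factor in $[-1,1]$.

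By Equation 1, $\theta_{t+1}$ is the projection of $\theta_t-Z_{t+1}^{-1}\nabla f_t(\theta_t)$ onto the unit ball in the norm $\|\cdot\|_{Z_{t+1}}$. Projecting does not increase the distance to $\theta_*$, so expanding the square gives

$$V_{t+1}\le V_t+\frac\beta2d_t^2-2\big(\mu(\mathbf x_t^\top\theta_t)-y_t\big)d_t+\|\mathbf x_t\|_{Z_{t+1}^{-1}}^2 .$$

Both $\mathbf x_t^\top\theta_t$ and $\mathbf x_t^\top\theta_*$ lie in $[-2,2]$, where $\mu'\ge(2+e^2+e^{-2})^{-1}>\frac1{10}$. Hence $(\mu(\mathbf x_t^\top\theta_t)-p_t)\,d_t\ge d_t^2/10$. Using $\frac\beta2-\frac15<-\frac18$ and Equation 7,

$$V_{t+1}-V_t\le\Big(2d_t(y_t-p_t)-\frac{d_t^2}8\Big)+\frac2\beta(D_{t+1}-D_t).$$

The first bracket is four times the summand of Equation 6 with $a_t=d_t/2$. Fix $n$ with $3\le n\le T$ and sum over $t<n$. Since $V_1\le\lambda$, with probability at least $1-\delta/4T$,

$$V_n\le\lambda+4\log\frac{4T}\delta+\frac2\beta D_n\le\kappa_n^2 .$$

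A union bound over $n$ completes the proof. ∎

### 4.3 The Regret Recursion

Let $\mathbf v_t=\mathbf w_*-\mathbf w_{t-1}$. Let $\mathbf u_t$ be the unit vector in the direction of $Z_t^{-1/2}\mathbf v_t$, or a fixed unit vector if $\mathbf v_t=0$. Define the coin

$$O_t=\mathbf 1\{\mathbf u_t^\top\eta_t\ge1\}.$$

The earlier rounds determine $\mathbf u_t$. Given those rounds, $O_t$ therefore has mean $p=\Pr(\mathcal N(0,1)\ge1)=0.1586\ldots>\frac5{32}$, whether or not the estimate is accurate.

**Lemma 2.** *If $3\le t\le T$ and $\|\theta_t-\theta_*\|_{Z_t}\le\kappa_t$, then*

$$\rho_t\le(1-O_t)\,\rho_{t-1}+b_t,\qquad\text{where }\ b_t=\kappa_t(1+\|\eta_t\|_2)\min\big(1,\|\mathbf x_t\|_{Z_t^{-1}}\big).$$

*Proof.* Under $\tilde\theta_t$, the arm $\mathbf w_t$ is at least as good as both $\mathbf w_{t-1}$ and $\mathbf w_*$. Thus $\mathbf x_t^\top\tilde\theta_t\ge\max(0,\mathbf v_t^\top\tilde\theta_t)$. If $O_t=1$, then by the hypothesis and the Cauchy–Schwarz inequality,

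$$\mathbf v_t^\top\tilde\theta_t\ge\mathbf v_t^\top\theta_t+\kappa_t\|\mathbf v_t\|_{Z_t^{-1}}\ge\mathbf v_t^\top\theta_*=\rho_{t-1}.$$

So $\mathbf x_t^\top\tilde\theta_t\ge O_t\rho_{t-1}$ for either value of the coin. Subtracting the identity $\mathbf x_t^\top\theta_*=\rho_{t-1}-\rho_t$ gives

$$\rho_t-(1-O_t)\rho_{t-1}\le\mathbf x_t^\top(\tilde\theta_t-\theta_*)\le\kappa_t(1+\|\eta_t\|_2)\,\|\mathbf x_t\|_{Z_t^{-1}},$$

where the last step uses the hypothesis and $\|\tilde\theta_t-\theta_t\|_{Z_t}=\kappa_t\|\eta_t\|_2$. The left-hand side is also at most $2\le\kappa_t$, which yields the minimum in $b_t$. ∎

### 4.4 Proof of Theorem 1

All sums below run over $3\le t\le T$.

First, apply Equation 6 with $Y_t=O_t$ and $a_t=-\rho_{t-1}/8$. Since $\rho_{t-1}\le2$, each summand is at least $\frac18(p-\frac1{32}-O_t)\rho_{t-1}\ge\frac18(\frac18-O_t)\rho_{t-1}$. Hence, with probability at least $1-\delta/4$,

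$$\sum\rho_{t-1}\le8\sum O_t\rho_{t-1}+64\ell.\tag{8}$$

Second, $\mathbb E\exp(\frac14\sum\|\eta_t\|_2^2)\le2^{KT/2}$. By Markov's inequality, with probability at least $1-\delta/4$ we have $\sum\|\eta_t\|_2^2\le2KT\log2+4\ell$, and then

$$\sum(1+\|\eta_t\|_2)^2\le2T+2\sum\|\eta_t\|_2^2\le5KT+8\ell.\tag{9}$$

With probability at least $1-\delta$, Equations 8 and 9 and the conclusion of Lemma 1 hold together. On this event, Lemma 2 telescopes to

$$\rho_T+\sum O_t\rho_{t-1}\le\rho_2+\sum b_t .$$

Combining this with Equation 8 and $\rho_1,\rho_2\le2$ gives

$$\Delta_T=\rho_1+\rho_T+\sum\rho_{t-1}\le18+64\ell+8\sum b_t .$$

By the Cauchy–Schwarz inequality and Equations 5, 7 and 9,

$$\sum b_t\le\kappa_T\sqrt{5KT+8\ell}\,\sqrt{4D_{T+1}/\beta}.$$

Since $\ell\ge\log4$ implies $18\le16\ell$, this proves Equation 3.

Finally, put $M=KT\log(8KT/\delta)$, so that $KT\le M$ and $\ell\le M$. Then $16\sqrt{5KT+8\ell}\le16\sqrt{13M}\le58\sqrt M$. Also $\ell\le\kappa_T\sqrt{M\ell/\lambda}$, because $\kappa_T^2\ge\lambda$. Substituting both into Equation 3 gives Equation 4. ∎

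## 5 Conclusion and Future Work

We have proved the regret guarantee stated for DL²M, with smaller constants, from two one-step inequalities: one for the estimation error and one for the regret. Reusing the previous arm was introduced to save training cost, and it is also what makes the second inequality telescope.

The argument needs a fixed arm space and value function, and an exploration scale no smaller than the confidence radius. It therefore does not cover the smaller, hand-tuned scale used in the experiments of Ding and Zhou [2018]. It would be interesting to know whether a similar recursion, combined with the curvature of the sphere, can handle such scales.
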